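# One Verified Comparison Is Enough: Optimal Contracts for Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rankings are often bought from graders, annotators or AI services whose work cannot be observed. We study a principal who pays an agent to sort $n$ items and can verify only a few comparisons herself. The agent bears a cost for each comparison and may follow any adaptive strategy, skipping whichever comparisons he likes. We show that a single verified comparison, with a prize of $2.37$ times the cost of sorting, makes every best response exactly correct. If a vanishing fraction of the information may be lost, the optimal factor is exactly $2$, and we determine the distances at which every optimal contract must verify. With $v\ge2$ disjoint verified pairs, the optimal factor for the exact ranking is $1/(1-2^{-v})$. With overlapping pairs, the agent's rent decays factorially in $v$. The main tool is a sharp inequality between the entropy of a permutation and its inversions weighted by inverse distance.

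## 1 Introduction

Peer grading, relevance judgments and preference data for language models all depend on comparisons made by someone other than the ranking's user. These comparisons take effort, so they must be paid for, and the payment must depend on some check of the work. Frangias, Lin, Vitercik and Zampetakis [1] formulated this as a contract design problem. Their principal verifies $O(\log s)$ disjoint pairs and pays each of $s$ agents who answers all of them correctly.

That analysis assumes that an agent either does all of his work or none of it. A real agent can stop halfway, and a half-sorted list already orders almost every pair correctly. Once this is allowed, the payment rule of [1] needs a prize of order $n^2/v$ to have $n$ items sorted with $v$ verified pairs (Proposition 2.7), although sorting costs only about $n\log n$.

We ask what a ranking must cost when the agent chooses his own algorithm. He can always guess, and a guess passes one check half of the time. A principal who verifies one comparison must therefore pay at least twice the cost of the work. We show that, to first order, this trivial bound is the price of the information in a ranking. No cleverer way of shirking raises it.

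**Key challenges.** A contract has to meet two requirements.

(a) It must deter every decision tree at once. An agent who stops at coarse buckets errs only on nearby pairs. An agent who sorts two halves and concatenates them saves about $n$ comparisons and errs on at most one adjacent pair. One check has to charge the right amount for both shortcuts.

(b) It must make even the last comparison worth performing. An entropy estimate with an additive error, even of order $n$, cannot give an exact ranking.

### 1.1 Our contributions

Let $\psi$ be the agent's cost per comparison and let $L=\log_2 n!$. If effort were observable, the ranking would cost $(1+o(1))\psi L$.

1. **One verified comparison.** The principal checks one pair from the reported list, chosen with probability roughly inversely proportional to its distance in the list. For large $n$, a prize of $2.37\,\psi L$ makes every best response correct with probability one (Theorem 2.6).
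2. **The optimal price.** A prize of $(2+o(1))\psi L$ buys all but $o(L)$ bits of the ranking, whatever the agent knows in advance. No contract achieves a smaller constant. Every contract that achieves $2$ spreads its payments evenly over the logarithmic scales of distance (Theorem 2.6).
3. **The value of further checks.** With $v\ge2$ disjoint pairs, the optimal payment for the exact ranking is $(1+o(1))\psi L/(1-2^{-v})$. With overlapping pairs and $v\ge67$, the term $2^{-v}$ is replaced by a quantity between $1/(v+1)!$ and $1/(v-3)!$ (Theorem 3.3).
4. **An entropy inequality.** The logarithm of the number of linear extensions of a poset is at most $1+o(1)$ times the expected weighted number of inversions of any proposed order. The constant is sharp and there is no additive error (Lemma 2.2).
5. **Crowds.** One verified comparison in total suffices for a whole crowd of unreliable agents, each of whom sees only a small bundle of items (Theorem 4.1).

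### 1.2 Related work

**Contracts and scoring rules.** The closest work is [1], which asks about collusion, other models of agent behavior and unknown reliability. Contracts with combinatorial or sequential actions [2, 3] and with inspections [4, 5] have mainly been studied as computational problems. Hartline, Shan, Li and Wu [6] give constant-factor approximations for incentivizing effort on independent binary tasks. They also record the factor $2$ for a single task. In sorting, the tasks are strongly dependent, and the agent decides adaptively which ones to perform.

**Spot checks and rational proofs.** Checking a list at all scales of distance is an idea from monotonicity testing [7, 8], where $O(\log n)$ comparisons detect a list that is far from sorted. Rational proofs [9] reward a prover for a correct answer, and [10] takes the prover's computational cost into account. We know of no earlier result giving exact sorting from constantly many checks at a payment proportional to the cost of sorting.

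**Entropy and sorting.** We use the balancing theorem of Kahn and Saks [11] and Fredman's insertion method [12, 13]. Weights $1/d$ appear in quantum lower bounds for sorting [14, 15], where they weight pairs of inputs. Leighton and Moitra, and then Acan, Devlin and Kahn, bounded the entropy of a permutation all of whose pairs are biased (see [16]). Our inequality gives the optimal constant in the transitive case of their theorem. Its proof starts from a limiting form of the Hall–Littlewood symmetrization identity [17, III (1.4)].

## 2 One verified comparison

We give the model in Section 2.1 and the contract in Section 2.2. Sections 2.3 and 2.4 analyze it from the two sides. The proofs are in Appendix B.

### 2.1 Model and notation

There is a set $T$ of $n$ items with a ground-truth ranking $\mu^*:T\to[n]$. Unless stated otherwise, $\mu^*$ is uniformly random, as it is when the items are presented under random labels. We write $\log$ for $\log_2$ and $L=\log n!$. Asymptotic notation refers to $n\to\infty$.

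A *$v$-contract* is announced in advance and proceeds as follows.

1. The agent privately compares pairs of items at cost $\psi>0$ each. He may randomize, adapt to the answers and stop at any time.
2. He sends a message from a finite set specified by the contract.
3. The principal verifies at most $v$ pairs, possibly adaptively and using private coins.
4. She makes a nonnegative payment and outputs a ranking.

A *best response* maximizes the agent's expected payment minus his expected cost. A contract is *exact* if under every best response the output is $\mu^*$ with probability one. It is *disjoint* if no two verified pairs share an item, as in [1].

A sequence of contracts and best responses is *almost exact* if the mutual information between $\mu^*$ and the message is $(1-o(1))L$. For an exact $v$-contract this information is at least $L-v$, since the verified pairs supply at most $v$ further bits.

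In our contracts the message is a list $\tau=(\tau_1,\dots,\tau_n)$ of the items, and the principal outputs that list. Put $\sigma(i)=\mu^*(\tau_i)$. An *inversion* is a pair $i<j$ with $\sigma(i)>\sigma(j)$. A *descent* is an index $i$ with $\sigma(i)>\sigma(i+1)$.

When the agent stops, his answers generate a partial order $P$. Given everything he has seen, $\mu^*$ is uniform over the $e(P)$ linear extensions of $P$. We call $(P,\tau)$ a *stopping state* and write $\ell=\log e(P)$. The state is *unfinished* if $e(P)\ge2$.

### 2.2 Auditing algorithm

Define weights
$$w(1)=\log(1+2\log^2 n),\qquad w(d)=\log\frac{d+1}{d-1}\quad(d\ge2).$$
Thus $w(d)\approx 2/(d\ln2)$ for large $d$. Let
$$W(\sigma)=\sum_{i<j:\ \sigma(i)>\sigma(j)}w(j-i),\qquad \Lambda=\sum_{i<j}w(j-i).$$
Since $\prod_{d=2}^m\frac{d+1}{d-1}=\frac{m(m+1)}2$, we have
$$\Lambda=\log n!+\log(n-1)!+(n-1)\log\left(\tfrac12+\log^2n\right)=2L+O(n\log\log n).$$
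A *harmonic pair* is a pair of positions $i<j$ drawn with probability $w(j-i)/\Lambda$.

> **Algorithm 1: HarmonicAudit$(p)$**
> 1. Receive a list $\tau$.
> 2. Draw a harmonic pair $i<j$ and compare $\tau_i$ with $\tau_j$.
> 3. Pay $p$ if they are in the correct order, and $0$ otherwise. Output $\tau$.

Given $\sigma$, the audit fails with probability $W(\sigma)/\Lambda$.

### 2.3 Agent's incentives

We show that the agent's expected penalty is at least the cost of acquiring the information he lacks. The first step is that $W$ nearly satisfies Kraft's inequality. The error depends only on the number of places where a descent may occur.

**Lemma 2.1.** *For every $D\subseteq[n-1]$,*
$$\sum_{\sigma:\ \text{all descents of }\sigma\text{ lie in }D}2^{-W(\sigma)}\ \le\ 2^{|D|/\log n}.$$

A poset with few linear extensions leaves few adjacent pairs in doubt. This lets us turn the additive error into a multiplicative one.

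**Lemma 2.2.**

1. *Every random permutation $\sigma$ has entropy $H(\sigma)\le \mathbb E\,W(\sigma)+n/\log n$.*
2. *At every unfinished stopping state,*
$$\mathbb E\min\{W(\sigma),\ \ell+\log n\}\ \ge\ \Big(1-\frac4{\log n}\Big)\ell.$$

**Remark.** Both parts are asymptotically tight for a uniform permutation, where $\mathbb EW=\Lambda/2$. Part 1 also shows that if $\Pr[\sigma(i)<\sigma(j)]\ge\frac12+\varepsilon$ for all $i<j$, then $H(\sigma)\le(1-2\varepsilon)L+O(n\log\log n)$. This is the Leighton–Moitra inequality with the best possible constant. To see that $2\varepsilon$ cannot be improved, take the identity with probability $2\varepsilon$ and a uniform permutation otherwise.

We next recall what it costs to finish sorting.

**Lemma 2.3** ([11, 12, 13]). *Let $\rho=1.183$.*

1. *From an unfinished stopping state, $\mu^*$ can be found with fewer than $\rho\ell$ comparisons in expectation.*
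2. *For every distribution $Q$ on rankings, some algorithm finds each $\mu^*$ in the support of $Q$ with at most $\log(1/Q(\mu^*))+2n$ comparisons.*

This gives a criterion for exactness that does not require knowing an optimal sorting algorithm.

**Lemma 2.4.** *Consider a contract that outputs the reported list, pays $p$ if an audit is passed, and pays nothing otherwise. Suppose that the correct list always passes and that every incorrect list fails with positive probability. Suppose also that at each unfinished stopping state, the failure probability $F$ satisfies*
$$pF\ge\psi\rho\ell\qquad\text{or}\qquad pF>\psi(\ell+2n).$$
*Then the contract is exact.*

### 2.4 Principal's incentives

The following lower bound applies to all message sets and payment rules.

**Lemma 2.5.** *Suppose a best response to a $v$-contract earns expected payment $\Pi$, and its message has mutual information $I$ with $\mu^*$. Then $\Pi\ge\psi I/(1-\beta)$, where $\beta=1/(v+1)!$. For a disjoint contract, the same holds with $\beta=2^{-v}$.*

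Together, these lemmas lead to our main theorem.

**Theorem 2.6.** *Let $n\ge32$.*

1. *HarmonicAudit$(p)$ is exact for every*
$$p\ \ge\ p_n:=\frac{\rho\,\psi\Lambda}{1-4/\log n}=(2.366+o(1))\,\psi L.$$
2. *Let $0<\varepsilon\le1$ and $p=(1+\varepsilon)\psi\Lambda$. For every prior on $\mu^*$, every best response to HarmonicAudit$(p)$ has $\mathbb EW\le3n/\varepsilon$, and its list can be corrected with $O(n/\varepsilon)$ comparisons in expectation. In particular, under the uniform prior, $\varepsilon=(\log n)^{-1/2}$ gives an almost exact contract that pays $(2+o(1))\psi L$.*
3. *Every almost exact sequence of $1$-contracts pays at least $(2-o(1))\psi L$ in expectation.*
4. *Suppose an almost exact sequence of $1$-contracts pays $(2+o(1))\psi L$. Let $\Pi(\alpha)$ be the part of the expected payment that is made when the verified items have true ranks at most $n^\alpha$ apart. Then $\Pi(\alpha)=(2\alpha+o(1))\psi L$ for every fixed $\alpha\in(0,1)$.*

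If the principal's own cost per comparison is $\bar\psi$, sorting alone costs her at least $\bar\psi L$. For large $n$, she therefore gains by delegating whenever $\bar\psi/\psi\ge2.37$.

In contrast, the payment rule of [1] is expensive when effort can be divided.

**Proposition 2.7.** *Suppose an exact contract chooses $v\le n$ pairs of items independently of the reported list, and pays a fixed prize $p$ exactly when the list orders all of them correctly. Then $p=\Omega(\psi n^2/v)$.*

**Remark.** The principal can still verify in advance if she lets the prize vary. She secretly verifies one uniformly random pair. If the list orders it correctly and places it at distance $d$, she pays $\binom n2\,p\,w(d)/\Lambda$. Every strategy then earns the same expected payment as under HarmonicAudit$(p)$.

## 3 Several verified comparisons

We now determine how fast the agent's rent falls as $v$ grows. Throughout this section $v$ is fixed, and $\theta=\ell/L$ is the fraction of the information that the agent lacks when he stops. The proofs are in Appendix C.

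### 3.1 Independent pairs

Write $f_r(x)=1-(1-x)^r$.

**Lemma 3.1.** *Fix $r\ge1$. Uniformly over unfinished stopping states, $r$ independent harmonic pairs include an inversion with probability at least $(1-o(1))f_r(\theta/2)$.*

### 3.2 Chains

A guess passes $K-1$ checks on disjoint pairs with probability $2^{-(K-1)}$. It passes $K-1$ checks along a chain with probability only $1/K!$. We use this as follows.

A *block* is an interval $\{(i-1)K^j+1,\dots,iK^j\}\subseteq[n]$ with $i,j\ge1$. The *chain test* chooses a block with probability proportional to its length and splits it into $K$ equal consecutive parts. It draws one uniform position from each part and uses $K-1$ comparisons to check that $\sigma$ increases along these positions.

**Lemma 3.2.** *Fix $K\ge64$. Uniformly over stopping states, the chain test is passed with probability at most $\mathrm e/K!+9(1-\theta)+o(1)$.*

The chain test catches an agent who has learned little. Four harmonic pairs handle the remaining cases.

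### 3.3 Principal's incentives

Let $\mathrm{OPT}_v$ be the infimum of the expected payment over exact $v$-contracts and their best responses. Define $\mathrm{OPT}^{\rm disj}_v$ in the same way for disjoint contracts.

**Theorem 3.3.**

1. *For every $v\ge2$,*
$$\mathrm{OPT}^{\rm disj}_v=(1+o(1))\,\frac{\psi L}{1-2^{-v}}.$$
2. *For every $v\ge67$,*
$$(1-o(1))\frac{\psi L}{1-1/(v+1)!}\ \le\ \mathrm{OPT}_v\ \le\ (1+o(1))\frac{\psi L}{1-1/(v-3)!}.$$

For example, two checks buy the exact ranking for $4/3$ of its cost. For any fixed ratio $\bar\psi/\psi>1$, a constant number of checks makes delegation profitable for large $n$.

## 4 Crowds of unreliable agents

We return to the setting of [1], in which there are many agents and some are bad at the task. The proof is in Appendix D.

### 4.1 Model and notation

Each agent receives a *bundle* of $k$ items under fresh random labels and works alone. Independently of the others, he is "good" with probability $\pi$, and then his comparisons follow $\mu^*$. Otherwise he is "bad", and his comparisons follow an independent uniform ranking. He does not know his type, and he may use any adaptive strategy.

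An *assignment scheme* is a procedure, possibly adaptive, that determines $\mu^*$ from the true orders of at most $m$ bundles. The social golfer design of [1] is one example. Beigel and Gill [18] give an adaptive scheme with $m=O(n\log n/(k\log k))$.

> **Algorithm 2: CrowdAudit**, with $s=\lceil(4m+8\ln(1/\delta))/\pi\rceil$ agents
> 1. Run the assignment scheme. Give each requested bundle to new agents until two of them report the same list, and use that list. Stop if the agents run out.
> 2. Draw $i\in[s]$ uniformly. If agent $i$ was used, apply HarmonicAudit$(s\,p_k/\pi)$ to his list.

### 4.2 Correctness of CrowdAudit

**Theorem 4.1.** *Let $k\ge32$. Under CrowdAudit:*

1. *The principal verifies at most one comparison.*
2. *Whatever the other agents do, every best response of an agent sorts his bundle completely and reports the result.*
3. *The correct ranking is retrieved with probability at least $1-\delta-s^2/k!$.*
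4. *The total payment is $O\big(\psi\,(m+\log(1/\delta))\,k\log k/\pi^2\big)$.*

*These conclusions also hold if $\pi$ is only a lower bound on the agents' reliabilities and $\psi$ is only an upper bound on their costs.*

Take constant $\pi$ and $\delta$, any bundle size with $\log n\le k\le n$, and the scheme of [18]. The total payment is then $O(\psi n\log n)$, so delegation is profitable once $\bar\psi/\psi$ exceeds a constant. The guarantee in [1] requires $\bar\psi/\psi=\Omega(\sqrt n\log n)$, but it uses one round, whereas this scheme uses several.

A crowd that pools all of its information and payments behaves as one agent. If that agent's comparisons are reliable, Sections 2 and 3 apply to it directly.

## 5 Conclusions and future directions

Giving the agent full control of his algorithm raises the price of a ranking by only a small constant factor, even when a single comparison is verified. In every case where we determined this factor, it is the one forced by pure guessing.

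Two gaps remain. For one check and zero error, we have only placed the constant between $2$ and $2.366$. A better balancing constant than $3/11$, such as that of [19], lowers the upper end, but even $1/3$ would give about $2.18$. For overlapping checks, we conjecture that the lower bound with $1/(v+1)!$ is the truth. Our results also rely on risk neutrality, especially the lottery in Section 4, and they do not cover partial coalitions with overlapping bundles.

## A Summary of notation

| Notation | Definition |
|---|---|
| $\psi$, $v$ | agent's cost per comparison; number of verified pairs |
| $L$ | $\log n!$ |
| $\tau$, $\sigma$ | reported list; true ranks along it |
| $w$, $W$, $\Lambda$ | weight of a distance; weight of the inversions; total weight |
| $P$, $\ell$, $\theta$ | agent's partial order; $\log e(P)$; $\ell/L$ |
| $F$ | probability of failing the audit at a stopping state |
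| $\rho$, $p_n$ | $1.183$; prize from Theorem 2.6(1) |

## B Omitted proofs from Section 2

### Proof of Lemma 2.1

We first prove the classical identity
$$\sum_{\sigma\in S_n}\ \prod_{(i,j):\ \sigma(i)<\sigma(j)}\Big(1+\frac1{x_j-x_i}\Big)=n!\tag{1}$$
for distinct reals $x_1,\dots,x_n$. The left side is symmetric in the variables. Multiplying it by $V=\prod_{i<j}(x_j-x_i)$ gives an antisymmetric polynomial of degree at most $\binom n2$, which must be a constant multiple of $V$. Letting all the differences tend to infinity shows that the constant is $n!$.

Put $t=1/\log^2n$. Choose the variables so that $x_{i+1}-x_i$ equals $1+t$ for $i\in D$ and $1$ otherwise. For $i<j$, let
$$\Delta_{ij}=x_j-x_i=(j-i)+t\,m_{ij},\qquad m_{ij}=|D\cap\{i,\dots,j-1\}|.$$
Divide (1) by the term of the identity permutation, and use $n!=\prod_{i<j}(1+\frac1{j-i})$. This gives
$$\sum_{\sigma}\ \prod_{\text{inversions }i<j}\frac{\Delta_{ij}-1}{\Delta_{ij}+1}\ =\ \prod_{i<j}\frac{1+1/(j-i)}{1+1/\Delta_{ij}}.\tag{2}$$

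Every term on the left is nonnegative, because $\Delta_{ij}\ge1$. Suppose all descents of $\sigma$ lie in $D$. An inversion at distance $1$ then contributes the factor $t/(2+t)=2^{-w(1)}$. An inversion at distance $d\ge2$ contributes at least $(d-1)/(d+1)=2^{-w(d)}$. So the term of $\sigma$ is at least $2^{-W(\sigma)}$.

For the right side, the derivative of $\ln(1+1/x)$ is $-1/(x(x+1))$. The factor of a pair at distance $d$ therefore has natural logarithm at most $t\,m_{ij}/(d(d+1))$. Each element of $D$ is counted in $m_{ij}$ for at most $d$ pairs at distance $d$. Hence the natural logarithm of the right side of (2) is at most
$$t|D|\sum_{d=1}^{n-1}\frac1{d+1}\le t|D|\ln n.$$
The right side is thus at most $n^{t|D|}=2^{|D|/\log n}$. ∎

### Proof of Lemma 2.2

(1) Jensen's inequality gives $H(\sigma)-\mathbb EW\le\log\sum_\sigma2^{-W(\sigma)}$. Apply Lemma 2.1 with $D=[n-1]$.

(2) Let $h$ be the size of a longest chain of $P$. We use the standard bound $n-h\le\ell$. To see it, partition $P$ by height into antichains $A_1,\dots,A_h$. Ordering each one arbitrarily and concatenating gives a linear extension, so $e(P)\ge\prod_i|A_i|!\ge2^{n-h}$.

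Let $D_1$ be the set of $i$ for which $\tau_i$ and $\tau_{i+1}$ are incomparable in $P$. Each such pair contains an item outside a fixed longest chain, and each item lies in at most two adjacent pairs. Hence $|D_1|\le2\ell$.

Let $D_2$ be the set of $i$ for which $\tau_i>\tau_{i+1}$ in $P$. If $|D_2|\ge\ell$, then $W\ge\ell$ always, since $w(1)\ge1$, and we are done.

Otherwise $D=D_1\cup D_2$ has at most $3\ell$ elements and contains every possible descent. Put $Y=\min\{W,\ell+\log n\}$, so that $2^{-Y}\le2^{-W}+2^{-\ell}/n$. Summing over the $2^\ell$ linear extensions and using Lemma 2.1,
$$2^{\ell}\,\mathbb E\,2^{-Y}\le2^{3\ell/\log n}+\frac1n\le2^{4\ell/\log n}.$$
The last step uses $\ell\ge1$ and $\log(1+1/n)\le1/\log n$. The claim follows from $2^{-\mathbb EY}\le\mathbb E\,2^{-Y}$. ∎

### Proof of Lemma 2.3

(1) Kahn and Saks [11] proved that every finite poset that is not a chain has items $x,y$ such that $x$ precedes $y$ in between $3/11$ and $8/11$ of the linear extensions. Always compare such a pair. Given the past, each answer has entropy at least $h_2(3/11)=0.84535\ldots>1/\rho$, where $h_2$ is the binary entropy. The answers together have entropy $\ell$. By the chain rule, their expected number is less than $\rho\ell$.

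(2) Insert the items one at a time. Given the order of the earlier items, $Q$ induces a distribution on the slot of the next item. By [20], some binary search tree finds each slot of probability $u>0$ with at most $\log(1/u)+2$ comparisons. The probabilities of the true slots multiply to $Q(\mu^*)$. ∎

### Proof of Lemma 2.4

Modify a given strategy so that whenever it would stop, it finishes sorting and reports $\mu^*$.

At an unfinished state, this raises the expected payment by $pF$. By Lemma 2.3, it can be done at expected cost less than $\psi\rho\ell$, and also at cost at most $\psi(\ell+2n)$. The cheaper method therefore gives a strict gain.

At a finished state with an incorrect list, the modification is free and strictly raises the expected payment. A best response thus reaches both kinds of state with probability zero. ∎

### Proof of Lemma 2.5

Let $q$ be the expected number of comparisons made by the best response. Given the agent's coins, his possible answer sequences form a prefix-free binary code, so $I\le q$.

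The agent can instead draw an independent uniform ranking $\mu'$ and simulate his best response on $\mu'$ at no cost. Fix $\mu'$, the message and the principal's coins. Consider the pairs she would verify if $\mu'$ were the truth. If $\mu^*$ agrees with $\mu'$ on these pairs, she makes the payment she would have made under $\mu'$.

These pairs form a graph whose components have sizes $k_1,k_2,\dots$ with $\sum_i(k_i-1)\le v$. The probability of agreement is at least $\prod_i1/k_i!$. This is at least $1/(v+1)!$, because $(a+1)!\,(b+1)!\le(a+b+1)!$. For disjoint pairs it is at least $2^{-v}$.

Payments are nonnegative, so the simulation earns at least $\beta\Pi$. Hence $\Pi-\psi q\ge\beta\Pi$. ∎

### Proof of Theorem 2.6

(1) At an unfinished state, Lemma 2.2(2) gives $pF=p\,\mathbb EW/\Lambda\ge\psi\rho\ell$. Apply Lemma 2.4.

(2) Consider a history at which a best response stops, and let $\bar W$ be the conditional expectation of $W$ there. By Lemma 2.2(1), the agent's posterior has entropy at most $\bar W+n$. By Lemma 2.3(2), he can finish at expected cost at most $\psi(\bar W+3n)$. Doing so raises his expected payment by $(1+\varepsilon)\psi\bar W$. Optimality therefore forces $\bar W\le3n/\varepsilon$ almost surely.

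To correct the list, apply Lemma 2.3(2) with $Q$ proportional to $2^{-W}$. By Lemma 2.1, this takes at most $W+3n$ comparisons. Finally, $H(\mu^*\mid\tau)\le H(\sigma)\le\mathbb EW+n$, which is $o(L)$ for $\varepsilon=(\log n)^{-1/2}$.

(3) This is Lemma 2.5 with $v=1$.

(4) Let $\Pi$ be the total expected payment. Since $q\ge I$, the best response has utility at most $\Pi-(1-o(1))\psi L$.

Suppose the agent spends $q'$ expected comparisons to build a ranking $\mu'$ that is uniformly distributed but correlated with $\mu^*$. He then simulates his best response on $\mu'$. Suppose that, given $\mu'$, the two rankings disagree on any pair at $\mu'$-distance $d$ with probability at most $\phi(d)$.

Let $X$ be the payment he would receive if $\mu'$ were the truth, and let $d$ be the $\mu'$-distance of the verified pair. If no pair is verified, set $d=\infty$ and $\phi(d)=0$. Then $(X,d)$ has the same law as under the best response. The deviation earns at least $\Pi-\mathbb E[X\phi(d)]$, and it cannot be profitable, so
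$$\mathbb E[X\phi(d)]\ge(1-o(1))\psi L-\psi q'.\tag{3}$$
Fix $0<\gamma<\min\{\alpha,1-\alpha\}$. We apply (3) to two deviations.

*Coarse sorting.* Sort $\lceil n^{1-\alpha+\gamma}\rceil$ random pivots. Place every other item among them by binary search, and order each bucket at random. This costs $q'\le(1-\alpha+\gamma+o(1))L$. The resulting $\mu'$ is uniform and independent of the pivot set.

A pair can be wrong only if it lies in one bucket, and it is then wrong with probability $1/2$. For $d>n^\alpha$, a pivot separates the pair with probability $1-o(1)$. So $\phi\le1/2$ everywhere, and $\phi(d)=o(1)$ for $d>n^\alpha$. Now (3) gives
$$\Pi(\alpha)\ge2(\alpha-\gamma-o(1))\psi L.$$

*Local sorting.* Let $b=n^{u}$ with $u$ uniform in $[\alpha,\alpha+\gamma]$. Cut $[n]$ into intervals by cutting each gap independently with probability $1/b$. Assign the items to positions at random, and sort within each interval. The resulting $\mu'$ is uniform and independent of $b$ and the cuts. Given $b$, the interval containing any fixed position has expected length at most $2b$. By Jensen's inequality, $q'\le(\alpha+\gamma+o(1))L$.

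Fix positions $i<j$ at distance $d$. With probability $1-o(1)$ over $b$, either $d\le b/\log n$ or $d\ge b\log n$. If $d\le n^\alpha$, only the first case is possible. In the first case, $i$ and $j$ share an interval with probability $1-o(1)$, and the pair is then correct.

For the second case, generate $\mu^*$ from independent uniform scores. Let $a$ and $c$ count the positions before and after $i$ in its interval, and define $a'$ and $c'$ likewise for $j$. With probability $1-o(1)$ there is a cut in each half of $[i,j]$. Outside an event of probability $o(1)$, we can therefore write
$$a=\min\{G_1,i-1\},\quad c=G_2,\quad a'=G_3,\quad c'=\min\{G_4,n-j\},$$
where $G_1,\dots,G_4$ are independent geometric variables with the same law.

The score at $i$ is the $(c+1)$-st largest of $a+c+1$ scores, so it is stochastically increasing in $a$. Likewise, the score at $j$ is stochastically decreasing in $c'$. Without the two truncations, these scores would be independent and identically distributed. The pair is thus wrong with probability at most $1/2+o(1)$.

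So $\phi\le1/2+o(1)$ everywhere, and $\phi(d)=o(1)$ for $d\le n^\alpha$. Now (3) gives
$$\Pi-\Pi(\alpha)\ge2(1-\alpha-\gamma-o(1))\psi L.$$
Since $\Pi=(2+o(1))\psi L$ and $\gamma$ is arbitrary, the two bounds prove the claim. ∎

### Proof of Proposition 2.7

Let $M=\lceil vp/(\psi n)\rceil$. We may assume $1\le M\le n-2$, since an exact contract has $p>0$ for large $n$, and larger $M$ already gives the claim.

Coarse sorting with $M$ random pivots takes at most $n(\log M+2)$ comparisons. Two given non-pivots share a bucket with probability $2/(M+2)$, and are then misordered with probability $1/2$. The agent therefore forfeits at most $vp/M\le\psi n$ in expectation.

A best response to an exact contract makes at least $L-v$ comparisons in expectation. Hence $L-v\le n(\log M+3)$, which gives $M=\Omega(n)$. ∎

## C Omitted proofs from Section 3

### Proof of Lemma 3.1

Given $\sigma$, the probability of drawing an inversion is $f_r(W/\Lambda)$. Let $M=\ell+\log n$, which is at most $\Lambda$ for large $n$. The function $f_r$ is increasing and concave on $[0,1]$ and vanishes at $0$, so
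$$f_r(W/\Lambda)\ge\frac{\min\{W,M\}}{M}\,f_r(M/\Lambda).$$
Let $g(x)=f_r(x)/x$, a polynomial that is at least $1$ on $[0,1]$. By Lemma 2.2(2), the expectation of the right side is at least $(1-o(1))(\ell/\Lambda)\,g(M/\Lambda)$. Uniformly in $\ell$, we have $\ell/\Lambda=(1-o(1))\theta/2$ and $M/\Lambda=\theta/2+o(1)$. The claim follows from the uniform continuity of $g$. ∎

### Proof of Lemma 3.2

Entropies in this proof use natural logarithms, and implied constants may depend on $K$.

*Step 1: splitting the information among blocks.* For a block $B$ of length $N$, list its positions in increasing order of $\sigma$ and record which of the $K$ parts contains each one. This gives a word $y_B\in[K]^N$ that is balanced, meaning that every letter occurs $N/K$ times.

The relative order of $\sigma$ on $B$ corresponds bijectively to $y_B$ together with the relative orders on the $K$ parts. Maximal blocks are disjoint. So for a uniform permutation, the words $y_B$ are independent and each is uniform over balanced words.

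Write $\mathrm{KL}(\cdot)$ for the divergence of a variable's law at the stopping state from its law under a uniform permutation. By data processing and superadditivity against a product measure,
$$\sum_B\mathrm{KL}(y_B)\le\mathrm{KL}(\sigma)=(1-\theta)\ln n!.\tag{4}$$

*Step 2: the test for a fixed word.* Cut the indices of a balanced word $y$ into $R\le\lceil\sqrt N\rceil$ consecutive segments, each of length at most $\lceil\sqrt N\rceil$. For a uniform index, let $A$ be its letter and $S$ its segment. Let $\nu_a$ be the law of $S$ given $A=a$, and define
$$J(y)=I(A;S),\qquad Z=\sum_{u=1}^R\max_a\nu_a(u).$$

The test draws one independent uniform occurrence of each letter, and passes if these appear in the order $1,\dots,K$. Two of them share a segment with probability $O(N^{-1/2})$. Their segments are strictly increasing with probability
$$\sum_{u_1<\dots<u_K}\ \prod_a\nu_a(u_a)\le\frac{Z^K}{K!}.$$
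We claim that
$$\min\Big\{1,\frac{Z^K}{K!}\Big\}\le\frac{\mathrm e}{K!}+\frac{9J}{\ln K}.\tag{5}$$

- If $J\ge(\ln K)/9$, the right side is at least $1$.
- If $J\le2/K^4$, let $\bar\nu$ be the law of $S$. By Pinsker's and Jensen's inequalities, $Z\le1+\sum_a\|\nu_a-\bar\nu\|_{\rm TV}\le1+K\sqrt{J/2}\le1+1/K$. So $Z^K\le\mathrm e$.
- In the remaining case, note that $Z/K$ is the best probability of guessing $A$ from $S$. Fano's inequality gives $Z/K\le(J+\ln2)/\ln K\le\frac19+\frac16$. Using $K!\ge(K/\mathrm e)^K$ and $K\ge64$,
$$\frac{Z^K}{K!}\le0.76^K\le\frac{18}{K^4\ln K}\le\frac{9J}{\ln K}.$$

This proves (5).

*Step 3: bounding $J$ by the divergence.* There are at most $(N+1)^{KR}$ tables of letter counts per segment. A given table determines $J$, and it arises from at most $\mathrm e^{NH(A\mid S)}=K^N\mathrm e^{-NJ}$ words. There are at least $K^N/(N+1)^K$ balanced words. Hence a uniform balanced word satisfies $\mathbb E\,\mathrm e^{NJ}\le(N+1)^{K(R+1)}$. The variational formula for divergence now gives, at the stopping state,
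$$N\,\mathbb EJ(y_B)\le\mathrm{KL}(y_B)+O(\sqrt N\ln N).$$
Together with Step 2,
$$N\Pr[\text{pass}\mid B]\le\frac{\mathrm eN}{K!}+\frac{9\,\mathrm{KL}(y_B)}{\ln K}+O(\sqrt N\ln N).$$

Sum this over all blocks. There are $\lfloor n/K^j\rfloor$ blocks of length $K^j$, so the error terms total $O(n)$ and the lengths total $n\ln n/\ln K-O(n)$. Dividing by the total length and applying (4) proves the lemma. ∎

### Proof of Theorem 3.3

The lower bounds follow from Lemma 2.5 with $I\ge L-v$.

For the upper bounds, let $\beta=2^{-v}$ in part 1 and $\beta=1/(v-3)!$ in part 2. Fix $\varepsilon>0$ and set $p=(1+\varepsilon)\psi L/(1-\beta)$. We construct audits whose failure probability satisfies, uniformly over unfinished states,
$$F\ge(1-o(1))(1-\beta)\theta,\tag{6}$$
$$F\ge\big(\tfrac43-o(1)\big)(1-\beta)\theta\quad\text{if }\ell<n\sqrt{\log n}.\tag{7}$$

These bounds suffice for large $n$. If $\ell\ge n\sqrt{\log n}$, then (6) gives $pF>\psi(\ell+2n)$. Otherwise (7) gives $pF\ge\psi\rho\ell$, since $\rho<4/3$. Both audits always verify a harmonic pair, so an incorrect list fails with positive probability. Lemma 2.4 then gives exactness, and $\varepsilon$ is arbitrary.

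(1) Draw $v$ independent harmonic pairs. Verify each one that shares no position with an earlier draw, and pay if all verified pairs are correct.

A harmonic pair meets a given pair with probability at most $\kappa=4\sum_dw(d)/\Lambda=O(1/n)$. Given $\sigma$, put $x=W/\Lambda$. The probability that some inverted draw meets another draw is at most $v^2\kappa x\le v^2\kappa f_v(x)$. So the audit fails with probability at least $(1-v^2\kappa)f_v(x)$. Lemma 3.1 then gives $F\ge(1-o(1))f_v(\theta/2)$.

By concavity, $f_v(\theta/2)\ge\theta f_v(1/2)=(1-\beta)\theta$, which proves (6). If $\theta=o(1)$, then $f_v(\theta/2)=(1-o(1))v\theta/2$. Since $v/2\ge\frac43(1-2^{-v})$ for $v\ge2$, this proves (7).

(2) Let $K=v-3\ge64$. Independently check four harmonic pairs and run one chain test, and pay if all are passed. This uses $4+(K-1)=v$ comparisons.

Lemma 3.1 gives $F\ge(1-o(1))f_4(\theta/2)$, which proves (7). It also proves (6) for $\theta\le8/9$, because $f_4$ is concave and $f_4(4/9)>8/9$.

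Suppose $\theta>8/9$. By Lemma 2.1, at most $2^{\ell-n}$ permutations have $W\le\ell-2n$. So with probability at least $1-2^{-n}$, we have $W/\Lambda\ge4/9-o(1)$. For such $\sigma$, the four pairs pass with probability at most $(5/9)^4+o(1)<1/10$. Given $\sigma$, they are independent of the chain test. By Lemma 3.2,
$$1-F\le\frac1{10}\Big(\frac{\mathrm e}{K!}+9(1-\theta)\Big)+o(1)\le\beta+(1-\beta)(1-\theta)+o(1).$$
Thus $F\ge(1-\beta)\theta-o(1)$, which proves (6) in this range. ∎

## D Omitted proofs from Section 4

### Proof of Theorem 4.1

Part 1 holds by construction. Part 4 holds because the only payment is at most $s\,p_k/\pi$, and $p_k=O(\psi k\log k)$.

For part 2, consider an agent with reliability $\pi_i\ge\pi$ and cost $\psi_i\le\psi$. He is audited with probability $1/s$, whatever anyone reports. The answers he sees have the same law under both types. If he is bad, his list is independent of the true order of his bundle, so he passes with probability $1/2$. A strategy with $q$ expected comparisons therefore has utility
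$$\frac{p_k}{\pi}\Big(\pi_i\Pr[\text{pass}\mid\text{good}]+\frac{1-\pi_i}2\Big)-\psi_iq.$$
Up to an additive constant, this is his utility under HarmonicAudit on $k$ items with prize $p_k\pi_i/\pi\ge p_k$. Theorem 2.6(1) applies.

For part 3, good agents report the true order and bad agents report independent uniform orders. An incorrect list is accepted only if a bad agent repeats an earlier report on his bundle. This has probability at most $s^2/k!$ in total.

Each bundle uses at most two good agents. So if no incorrect list is accepted, the scheme finishes whenever at least $2m$ of the $s$ agents are good. The expected number of good agents is at least $4m+8\ln(1/\delta)$. By a Chernoff bound, fewer than $2m$ are good with probability at most $\delta$. ∎
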